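# A Sharp Entropy Limitation for Observing Chaotic Skew Products over a Noisy Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the trajectory of a deterministic nonlinear system can be recovered, with average mean square error tending to zero, from outputs that carry Gaussian noise and are erased with probability $1-p$. The sensors are memoryless and uniformly Lipschitz. The observer is arbitrary and may use the whole record. For a system with entropy $H_\mu>0$ and at most $d$ neutral directions, in the sense of a covering estimate, recovery requires $d\log(1-p)+2H_\mu<0$. For an expanding torus map that drives $d\ge3$ phases and satisfies a non-concentration condition, we determine the critical erasure probability at every noise level, when bounded time-varying sensors may be designed. It is the point where the Rényi entropy of the system equals the Rényi capacity of the channel, both of order $d/(d+2)$. A fixed sensor satisfying an observability condition reaches the same threshold in the small-noise limit. When the expanding part satisfies an explicit dimension inequality, both conditions hold generically, even with one scalar output.

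## I. Introduction

Estimation over packet-dropping links is well understood for linear systems. Sinopoli et al. [2] proved that the Kalman filter has a critical erasure probability, and Park and Sahai [3] computed it. For nonlinear systems with $M$ outputs and positive Lyapunov exponents, Diwadkar and Vaidya [1] obtained the necessary condition
$$M\log(1-p)+2H_\mu<0\tag{1}$$
for mean square exponential stability of the observer error. Here $p$ is the probability that a packet arrives and $H_\mu$ is the entropy of the physical measure. Their result concerns noise-free outputs and gains that ignore the erasure history, and it has no matching sufficient condition. They point to estimation in noise as the harder problem. It is not evident that entropy should limit an unrestricted observer, since for linear systems without eigenvalue cycles only the largest eigenvalue matters [3].

Entropy is known to govern estimation when a coder may be placed before the channel [4], [5]. With measurable stationary codes, an ergodic source whose entropy is below capacity can even be transmitted without error [6]. Smooth sensors behave differently. Lalley [7] and Lalley and Nobel [8] proved that Gaussian noise cannot be removed from the orbits of a hyperbolic system, even without erasures. Reconstruction from erased samples over a fixed window is studied in [9].

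In this paper we show that an inequality of the form (1) limits every observer of a noisy output. The number of outputs is replaced by the number $d$ of *neutral* directions. The reason is as follows. From $T$ noisy samples, $d$ neutral coordinates can be found to precision $T^{-1/2}$. They therefore act as a checksum of $\frac d2\log T$ nats on the chaotic motion. The longest burst of erasures among $T$ packets has length about $\log T/|\log(1-p)|$, and it destroys $H_\mu$ nats per step. The checksum must cover this loss.

The paper makes three contributions.

1. We prove the necessary condition $d\log(1-p)+2H_\mu<0$ for every system of positive entropy with at most $d$ neutral directions (Definition 4 and Theorem 9).

2. For an expanding torus map driving $d$ phases, we identify the exact condition at noise level $\sigma$:
$$d\log q_\sigma+2H^*<0,\qquad H^*=\max_\nu\Big\{H_\nu-\frac d2(\Lambda_\nu-H_\nu)\Big\}.\tag{2}$$
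Here $q_\sigma$ is an explicit effective erasure probability, $\nu$ runs over the invariant measures of the expanding map, and $\Lambda_\nu-H_\nu$ is the defect in Ruelle's inequality. If the left side is positive, no uniformly Lipschitz sensors with values in $[-1,1]^M$ allow recovery (Theorem 11). If it is negative, $d\ge3$, and a non-concentration condition holds, then some uniformly smooth time-varying sensors do (Theorem 13).

3. For the systems in this last statement, a fixed sensor satisfying an observability condition allows recovery at some positive noise level if and only if $d\log(1-p)+2H^*<0$ (Theorem 14). Under a dimension inequality, the hypotheses hold for almost every coupling and scalar sensor (Corollary 17).

Several ideas come from other settings. The fractional moment bound and the function behind $q_\sigma$ are Gallager's [10]. Comparisons between Rényi entropy and Gallager's function govern guessing and sequential decoding [11], where lower bounds from rare bursts go back to [12]. Related quantities govern moment stabilization [13]. Our summation over gaps resembles the fractional moment method for pinning models [14], and the non-concentration condition is a relative of Tsujii's transversality [15]. In the coding results, the Rényi order is set by the moment one chooses to bound. Here it is set by the dynamics.

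Section II gives the model and the assumptions. Section III proves the results. Section IV contains an example, and Section V concludes.

## II. Preliminaries

Let $f$ be a continuous map of a compact metric space $X$, with distance written $|x-x'|$. Let $\mu$ be an invariant probability measure with entropy $H_\mu\in(0,\infty)$. We consider
$$x_{t+1}=f(x_t),\qquad y_t=\xi_t\big(h_t(x_t)+\sigma\zeta_t\big),\qquad x_0\sim\mu .\tag{3}$$
The $\xi_t$ are Bernoulli with $\mathrm{Prob}(\xi_t=1)=p\in(0,1)$, the $\zeta_t$ are standard Gaussian in $\mathbb R^M$, and $\sigma>0$. These variables and $x_0$ are independent. The observer knows the model and receives $Y_t=(\xi_t,y_t)$. Logarithms are natural. We write $\asymp$ for equality up to factors bounded above and below.

**Assumption 1.** The sensors $h_t:X\to[-1,1]^M$ have a common Lipschitz constant.

This assumption is in force throughout. The sensor is *fixed* if $h_t=h$ for all $t$.

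**Definition 2 (Exact observability).** Let
$$\mathcal E_T=\inf\frac1T\sum_{t<T}E|x_t-\hat x_t|^2,$$
where the infimum is over all measurable functions $\hat x_t$ of $Y_0,\dots,Y_{T-1}$. The system is *exactly observable* if $\mathcal E_T\to0$. It has an *error floor* if $\liminf\mathcal E_T>0$.

**Remark 3.** This criterion allows delay and differs from the noise-free stability criterion of [1]. An error floor applies in particular to all causal observers.

**Definition 4 (Neutral directions).** The system has *at most $d$ neutral directions* if there is a constant $C$ with the following property. For every $T\ge1$ there are a finite-valued function $Z$ of $x_0$ and points $\bar x_t(Z)\in X$ such that
$$H(Z)\le TH_\mu+\frac d2\log T+C,\qquad E\sum_{t<T}|x_t-\bar x_t(Z)|^2\le C.$$

For example, take a toral automorphism $A$ with Haar measure and $d$ eigenvalues on the unit circle, all semisimple. In unstable, stable and central coordinates, consider the box
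$$\{|A^Tz^u|\le c,\ |z^s|\le c,\ |z^c|\le cT^{-1/2}\}.$$
The torus is covered by $O(e^{TH_\mu}T^{d/2})$ translates of it, so Definition 4 holds. Our sharp results concern the following nonlinear class.

**Assumption 5 (Skew product).** The state space is $X=\mathbb T^m\times\mathbb T^d$, with $d\ge1$, $N=m+d$, and a flat product metric. The map is
$$f(u,\theta)=(g(u),\theta+\tau(u)).$$
The maps $g$ and $\tau:\mathbb T^m\to\mathbb R^d$ are $C^\infty$, and $|Dg(u)v|\ge\lambda|v|$ for some $\lambda>1$. The measure is $\mu=\mu_0\times\mathrm{Leb}$, where $\mu_0$ is the absolutely continuous invariant probability of $g$.

Such a system has $m$ positive and $d$ zero Lyapunov exponents. We recall standard facts about expanding maps [18, Chs. 11–12].

Let $\tilde g$ be a lift of $g$, so that $\tilde g(v+k)=\tilde g(v)+B_gk$ for $k\in\mathbb Z^m$. Let $\mathcal A$ be a set of representatives of $\mathbb Z^m/B_g\mathbb Z^m$, and put $D=|\mathcal A|$. For a letter $a\in\mathcal A$, the map $\phi_a(v)=\tilde g^{-1}(v+a)$ is a $\lambda^{-1}$-contraction of $\mathbb R^m$. For a word $a=a_0\cdots a_{n-1}$, put
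$$\phi_a=\phi_{a_0}\circ\dots\circ\phi_{a_{n-1}},\qquad w(a)=|\det D\phi_a(0)|.$$
Modulo $\mathbb Z^m$, the points $\phi_a(v)$, $a\in\mathcal A^n$, list $g^{-n}(v)$ without repetition. Fix a closed ball $\Omega\supset[0,1]^m$ that every $\phi_a$ maps into itself.

For $v$ in any fixed bounded set and fixed $0<\alpha\le1$, uniformly in the words and in $n$,
$$|\det D\phi_a(v)|\asymp w(a),\qquad w(ab)\asymp w(a)w(b),\qquad \sum_{a\in\mathcal A^n}w(a)^\alpha\asymp e^{nP(\alpha)}.\tag{4}$$
The pressure is $P(\alpha)=\max_\nu(H_\nu-\alpha\Lambda_\nu)$. The maximum is over $g$-invariant probabilities, $H_\nu$ is the entropy, and $\Lambda_\nu=\int\log|\det Dg|\,d\nu$ is the sum of the Lyapunov exponents. The function $P$ is continuous, $P(1)=0$, and $H_\mu=H_{\mu_0}=\Lambda_{\mu_0}$. The density of $\mu_0$ is bounded above and below. We write $\bar w\asymp w$ for $w$ normalized to a probability on words of a given length.

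The *itinerary* of length $T$ of $u_0$ is the unique $a\in\mathcal A^T$ with $u_0\in\phi_a([0,1)^m)$ modulo $\mathbb Z^m$. By (4), the itinerary and each of its subwords have law $\asymp w$, and
$$E[-\log w(a)]\le TH_\mu+C.\tag{5}$$

With $\alpha_d=d/(d+2)$, the quantity in (2) is
$$H^*=P(\alpha_d)/(1-\alpha_d).\tag{6}$$
This is the Rényi entropy rate of order $\alpha_d$ of the itinerary.

The phase gained along a word $a\in\mathcal A^n$ is $\tau_a(v)=\sum_{t<n}\tau(g^t\phi_a(v))$. These functions have a common Lipschitz constant. The next assumption says that different words rarely gain nearly the same phase.

**Assumption 6 (Non-concentration).** There is a constant $C$ such that
$$\mathrm{Leb}\{v\in\Omega:\ |\tau_b(v)-\tau_a(v)-\theta|_{\mathbb T^d}\le\epsilon\}\le C\epsilon^d$$
for all $\theta\in\mathbb T^d$, all $\epsilon>0$, and all words $a,b$ of equal length with different last letters.

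For a fixed sensor we use the following counterpart of the observability rank condition in [1].

**Assumption 7 (Observability).** There is an integer $K$ such that, for each $W$, some $c_W>0$ satisfies
$$\sum_{t\in S}|h(f^tx)-h(f^tx')|^2\ge c_W|f^Wx-f^Wx'|^2$$
for all $x,x'$ and all $S\subset\{0,\dots,W-1\}$ with $|S|\ge K$.

Finally we describe the channel. Let $\pi_s$ be the density of $Y_t$ given the sensor value $s$. It equals $1-p$ at the erasure symbol and $p\,n_\sigma(y-s)$ at a received value $y$, where $n_\sigma$ is the density of $\sigma\zeta_t$. For a probability $Q$ on $[-1,1]^M$, put
$$q(\alpha,Q)=\int\Big(\int\pi_s(Y)^\alpha Q(ds)\Big)^{1/\alpha}dY.$$
By dominated convergence, this is continuous in $\alpha$ and weakly continuous in $Q$. The *effective erasure probability* is
$$q_\sigma=\min_Qq(\alpha_d,Q)=1-p+p\,\Psi_\sigma,\qquad 
\Psi_\sigma=\min_Q\int_{\mathbb R^M}\Big(\int n_\sigma(y-s)^{\alpha_d}Q(ds)\Big)^{1/\alpha_d}dy.\tag{7}$$
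Jensen's inequality gives $0<\Psi_\sigma<1$, and the uniform $Q$ gives $\Psi_\sigma=O(\sigma^{2M/d})$. The number $-\frac d2\log q_\sigma$ is the Rényi capacity of order $\alpha_d$ of the channel. Thus (2) says that Rényi entropy is less than Rényi capacity.

## III. Main results

### A. Entropy as a limitation for every observer

Write $I_T=I(x_0;Y_0,\dots,Y_{T-1})$ for the mutual information. Both of our necessary conditions rest on the following lemma.

**Lemma 8.** If $\limsup I_T/T<H_\mu$, the system has an error floor.

*Proof.* Suppose $\mathcal E_T\to0$ along a subsequence. Take a finite partition $\mathcal P$ with $\mu$-null boundaries, and guess the atom of $x_t$ by the atom of $\hat x_t$. By Markov's inequality, the average error probability $\epsilon_T$ tends to zero along the subsequence. Fano's inequality, with $h_2$ the binary entropy, gives
$$I_T\ge H\Big(\bigvee_{t<T}f^{-t}\mathcal P\Big)-T\big(h_2(\epsilon_T)+\epsilon_T\log|\mathcal P|\big).$$
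So $\limsup I_T/T$ is at least the entropy of $f$ relative to $\mathcal P$. Such partitions exist with arbitrarily small diameter, and their entropies approach $H_\mu$. ∎

**Theorem 9 (General systems).** Suppose the system has at most $d$ neutral directions and
$$d\log(1-p)+2H_\mu\ge0.$$
Then it has an error floor for every $M$, every $\sigma>0$, and all sensors satisfying Assumption 1.

*Proof.* Condition on the erasure pattern, and apply Definition 4 to a time interval of length $\ell$. The information about $x_0$ in this interval is at most $H(Z)$ plus the expected Kullback–Leibler divergence between the output laws of $(x_t)$ and $(\bar x_t)$. That divergence is at most $\sum|h_t(x_t)-h_t(\bar x_t)|^2/2\sigma^2$. Hence the interval carries at most
$$\ell H_\mu+\tfrac d2\log\ell+C_0$$
nats, for a constant $C_0\ge0$. Information is subadditive over disjoint intervals, because the outputs are independent given $x_0$. An erased interval carries none.

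Put $n(t)=\lceil(\frac d2\log t+C_0+1)/H_\mu\rceil$. Let $\vartheta$ be the first $t\ge n(t)$ such that the last $n(t)$ packets of $[0,t)$ are erased. Then $[0,\vartheta)$ carries at most $\vartheta H_\mu-1$ nats. Restart the rule at time $\vartheta$, and let $\mathcal N$ be the number of rounds completed by time $T$. Averaging over patterns,
$$I_T\le TH_\mu-E\mathcal N+\tfrac d2\log T+C_0.\tag{8}$$
The same bound holds for every window of length $T$.

The hypothesis gives $(1-p)^{n(t)}\ge c/t$. Inside $[2^i,2^{i+1})$, consider the events that an arrival at a given position is followed by $n(2^{i+1})$ erasures. Any two of them are disjoint or independent. For large $i$, their probabilities sum to at least a constant $c'>0$. By the second moment inequality, one of them occurs with probability at least $c'/(1+c')$, and in that case $\vartheta\le2^{i+1}$.

Different dyadic intervals are independent, so $\mathrm{Prob}(\vartheta>t)\le Ct^{-\gamma}$ for some $\gamma>0$. With $k=\lceil\log^2T\rceil$,
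$$\mathrm{Prob}(\mathcal N<k)\le k\,\mathrm{Prob}(\vartheta>T/k)\to0.$$
The right side of (8) is therefore less than $TH_\mu$ for some $T$. Subadditivity and Lemma 8 finish the proof. ∎

Let $\mathcal G_T\subset\mathbb T^d$ be the grid of mesh $1/\lceil\sqrt T\rceil$, so that $|\mathcal G_T|\le CT^{d/2}$.

**Lemma 10.** Let Assumption 5 hold, and let $x_0=(\phi_a(v),\theta)$ with $a\in\mathcal A^T$ and $v\in\Omega$. Define its *shadow* as $\bar x_0=(\phi_a(0),\bar\theta)$, where $\bar\theta\in\mathcal G_T$ is nearest to $\theta$. Then
$$\sum_{t\le T}|f^tx_0-f^t\bar x_0|^2\le C.$$
Consequently the system has at most $d$ neutral directions.

*Proof.* At time $t$ the $u$-components differ by at most $C\lambda^{t-T}$. Summing the increments of $\tau$ shows that the phases differ by at most $C(T^{-1/2}+\lambda^{t-T})$. For the last claim, take $Z$ to be the itinerary together with $\bar\theta$, and use (5). ∎

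### B. The limitation at a given noise level

For skew products, Theorem 9 can be improved. An unusual stretch of noise or of the trajectory can do the same damage as a burst of erasures.

**Theorem 11 (Necessity).** Let Assumption 5 hold. If $d\log q_\sigma+2H^*>0$, the system has an error floor for all sensors satisfying Assumption 1.

*Proof.* Write $\alpha=\alpha_d$. By (6), the hypothesis says that $\gamma:=P(\alpha)+\alpha\log q_\sigma>0$. Constants $C$ may depend on the system, the channel and the Lipschitz constant, but not on the integers $n,k$ below.

*Step 1: a reference density.* Let $Q$ attain the minimum in (7), and put $F=\int\pi_s^\alpha\,Q(ds)$. Differentiating $q(\alpha,(1-\epsilon)Q+\epsilon\delta_s)$ at $\epsilon=0$ gives $\int\pi_s^\alpha F^{1/\alpha-1}\ge q_\sigma$. So the probability density $\pi_*=F^{1/\alpha}/q_\sigma$ satisfies
$$\int\pi_s^\alpha\pi_*^{1-\alpha}\ge q_\sigma^\alpha\qquad\text{for all }s\in[-1,1]^M.\tag{9}$$

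*Step 2: rare cells.* Let $T=kn$ and divide time into $k$ cells of length $n$. Let $a$ be the itinerary and $a^i$ its subword in cell $i$. Put $s_t=h_t(x_t)$ and
$$V_i=-\log w(a^i)+\sum_{t\in\text{cell }i}\log\frac{\pi_*(Y_t)}{\pi_{s_t}(Y_t)}.$$
Conditioning on $x_0$ and using (4) and (9), we obtain
$$Ee^{(1-\alpha)V_i}\ge C^{-1}e^{\gamma n},\qquad Ee^{V_i}\le CD^n.$$

Let $\eta(v)=\frac1k\sum_i\mathrm{Prob}(V_i\ge v)$. Then $\eta(v)\le CD^ne^{-v}$, and
$$\int_{\mathbb R}(1-\alpha)e^{(1-\alpha)v}\eta(v)\,dv\ge C^{-1}e^{\gamma n}.$$
With $v_0=n\alpha^{-1}\log D$, the part of this integral outside $[0,v_0]$ is at most $C$. For all large $n$ and every $k$, there is therefore a level $v\in[0,v_0]$ such that $\eta=\eta(v)$ satisfies $e^{(1-\alpha)v}\eta\ge e^{\gamma n/2}$. Since $1/(1-\alpha)=1+d/2$,
$$v-\Big(1+\frac d2\Big)\log\frac1\eta\ge\frac{\gamma n}2,\qquad \eta\ge e^{-v_0}.\tag{10}$$
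Let $S=\{i:V_i\ge v\}$, so that $E|S|=k\eta$. A maximal run of cells outside a given set of cells is called a *segment*.

*Step 3: an auxiliary output law.* Define a density $\mathcal Q$ on output sequences as follows.

- Draw a set $S'$ of cells with probability $\Pi(S')=\eta^{|S'|}(1+\eta)^{-k}$.
- In the cells of $S'$, draw the outputs independently from $\pi_*$.
- On each segment of $S'$, of length $\ell$ say, draw $b\in\mathcal A^\ell$ from $\bar w$ and $\theta$ uniformly from $\mathcal G_\ell$. Generate the outputs on that segment from the orbit of $(\phi_b(0),\theta)$.

As for any probability density,
$$I_T\le E\log\frac{\prod_t\pi_{s_t}(Y_t)}{\mathcal Q(Y)}.$$
We bound $\mathcal Q$ below by one term: take $S'=S$, and on each segment take the shadow $\bar x$ of the true orbit given by the corresponding subword of $a$. Let $e_t=\xi_t(h_t(x_t)-h_t(\bar x_t))$ on the segments and $e_t=0$ elsewhere. By (4), the logarithm above is at most
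$$-\log w(a)-\log\Pi(S)-\sum_{i\in S}V_i+\frac d2\sum_{\text{segments}}\log\ell+C(|S|+1)+\frac{|e|^2}{2\sigma^2}+\frac{\langle e,\zeta\rangle}\sigma.\tag{11}$$

*Step 4: expectations.* We have $E[-\log\Pi(S)]\le k\eta(1+\log\frac1\eta)$. Lemma 10 gives $|e|^2\le C(|S|+1)$. From $\log\ell\le\log(n/\eta)+\eta\ell/n$ we get
$$\sum_{\text{segments}}\log\ell\le(|S|+1)\log(n/\eta)+k\eta.$$

The last term of (11) need not have mean zero, since $S$ depends on the noise. We control it by the selection-bias argument of [17]. For each fixed set $S'$, the corresponding vector $e^{S'}$ is independent of $\zeta$. Hence
$$\sum_{S'}\Pi(S')\exp\Big(\sqrt n\,\langle e^{S'},\zeta\rangle-\frac n2|e^{S'}|^2\Big)$$
has mean one. Keeping only the term $S'=S$ and applying Jensen's inequality,
$$E\langle e,\zeta\rangle\le\frac{\sqrt n}2E|e|^2+\frac{E[-\log\Pi(S)]}{\sqrt n}\le C\sqrt n\,(k\eta+1).$$
The last step uses $\log(1/\eta)\le v_0\le Cn$.

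Insert these bounds and (5) into (11):
$$I_T\le TH_\mu-k\eta\Big[v-\Big(1+\frac d2\Big)\log\frac1\eta-C\sqrt n\Big]+Cn.$$
By (10), we can fix $n$ so that the bracket is at least one for every $k$. Since $I_T$ is nondecreasing in $T$, it follows that $\limsup I_T/T\le H_\mu-e^{-v_0}/n$. Lemma 8 applies. ∎

### C. An observer that reaches the limitation

The observer searches the finite set of candidates
$$\mathcal C_T=\{(\phi_a(0),\theta):a\in\mathcal A^T,\ \theta\in\mathcal G_T\}.$$
Writing $z_t=f^tz$, it selects a candidate $\hat z$ that maximizes
$$w(a)\prod_{t<T}\pi_{h_t(z_t)}(Y_t),\tag{12}$$
and it outputs $\hat x_t=\hat z_t$. We analyze it in blocks of length $W$. If $W$ does not divide $T$, the last incomplete block is discarded and its states are estimated arbitrarily.

In the next lemma the sensors may be random. They are then independent of each other and of all other variables, they are known to the observer, and they have a common deterministic Lipschitz constant.

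Let $L_f$ be the Lipschitz constant of $f$. Fix $A$ so large that $e^A\ge\max|\det Dg|$ and that $L_fe^{-A}$ is less than both one and the injectivity radius of $X$. Put $r=e^{-AW}$. For states $z,z'$ and $j\ge1$, define
$$m_j=\min\Big\{1,\frac{|z_{jW}-z'_{jW}|^2}{r^2}\Big\},\qquad 
\mathcal L_j=\prod_{t=(j-1)W}^{jW-1}\bigg(\frac{\pi_{h_t(z'_t)}(Y_t)}{\pi_{h_t(z_t)}(Y_t)}\bigg)^{\alpha}.$$
Let $E_z$ denote expectation when $x_0=z$.

**Lemma 12.** Let Assumptions 5 and 6 hold with $d\ge3$. Fix
$$\rho\in(2/d,1),\qquad \alpha=\frac1{1+\rho},\qquad \beta>\frac{P(\alpha)}\alpha,\qquad c\in(0,1].$$
The following holds for every $W$ above a bound that depends only on these numbers and on $f$.

Suppose that for every $z$ and $j$ there is a variable $\kappa_j\ge0$, determined by $z$ and by the sensors, erasures and noise at times in $[(j-1)W,jW)$. Suppose its law does not depend on $z$, and that for all $z'$:

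(a) $E\kappa_j^\rho\le e^{-\beta W}$;

(b) $E_z[\mathcal L_j\mid\kappa_j]\le\kappa_j$ whenever $m_j=1$;

(c) $E_z\mathcal L_j\le e^{-2cm_j}$.

Then there is a constant $C'$ such that, for all $T\ge2$,
$$\mathrm{Prob}\Big(\sum_{t<T}|x_t-\hat x_t|^2>C'\log T\Big)\le C'T^{-3}.\tag{13}$$

*Proof.* We may assume $T=nW$. Constants $C$ depend only on $f,\rho,c$. Constants $C'$ may depend on anything except $T$.

*Step 1: a finite problem.* Suppose first that the true state is a candidate $z=(\phi_a(0),\theta)$, with $\theta$ fixed and $a$ drawn from $\bar w$. Let $R(z,z')=c\sum_{j=1}^nm_j$. Since $\hat z$ maximizes (12),
$$e^{R(z,\hat z)}\le\sum_{z'\in\mathcal C_T}\Big(\frac{w(a')}{w(a)}\Big)^\alpha\prod_{j=1}^ne^{cm_j}\mathcal L_j,\tag{14}$$
where $z'=(\phi_{a'}(0),\theta')$. We will show that the $\rho$-th moment of this sum grows at most polynomially in $T$.

*Step 2: describing a competitor.* Split $a=a^0\cdots a^{n-1}$ into words of length $W$. Put $U_j=\phi_{a^j\cdots a^{n-1}}(0)\in\Omega$, a lift of the $u$-component of $z_{jW}$. Let $U'_j$ be a lift of the $u$-component of $z'_{jW}$ nearest to $U_j$. Then $U_n=U'_n=0$, and all these points lie in a fixed bounded set.

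Call $j\in\{0,\dots,n-1\}$ *bad* if $|U_j-U'_j|\ge r$, and let $B$ be the set of bad indices. The other indices are *good*. A maximal run of good indices is a *gap*.

If $j$ is good, then $\phi_{a^j}^{-1}(U'_j)$ is within $L_f^Wr$ of $U_{j+1}$. By the choice of $A$, it equals $U'_{j+1}$. Thus
$$U'_j=\phi_{a^j}(U'_{j+1})\quad(j\notin B),\qquad U'_j=\phi_{b^j}(U'_{j+1})+k_j\quad(j\in B),\tag{15}$$
where $b^j\in\mathcal A^W$, $k_j\in\mathbb Z^m$ and $|k_j|\le C$. Given $a$, $\theta'$ and $B$, the *labels* $(b^j,k_j)_{j\in B}$ determine $z'$. Since $\phi_{a^j}$ is a contraction,
$$b^j\ne a^j\quad\text{whenever }j\in B\text{ and }j+1\notin B.\tag{16}$$
Applying (4) once to each bad index and once to each gap gives
$$\frac{w(a')}{w(a)}\le C^{|B|+1}\prod_{j\in B}\frac{w(b^j)}{w(a^j)}.\tag{17}$$

*Step 3: the cost of a gap.* Let $I=[s,s+L)$ be a gap with $s-1\in B$. Write $a^I=a^s\cdots a^{s+L-1}$ and $v_I=\phi_{a^I}(0)$.

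The composition of the maps (15) over $j<s$ is a continuous inverse branch of $g^{sW}$. By uniqueness of lifts, it equals $\phi_b$ modulo $\mathbb Z^m$ for a word $b$ of length $sW$ ending in $b^{s-1}$. Define
$$\Delta(v)=\theta'-\theta+\tau_b(v)-\tau_{a^0\cdots a^{s-1}}(v)\in\mathbb T^d.$$
This function depends only on the words and labels with index less than $s$.

Both orbits use the same contractions inside the gap. Hence $U_s$ and $U'_s$ are within $C\lambda^{-LW}$ of $v_I$. For $s\le j<s+L/2$, the phase difference at time $jW$ is therefore within $C\lambda^{-LW/2}$ of $\Delta(v_I)$. It follows that
$$\prod_{j\in I}e^{-cm_j}\le G_I:=\exp\bigg(-\frac{cL}2\min\Big\{1,\frac{(|\Delta(v_I)|-C\lambda^{-LW/2})_+^2}{r^2}\Big\}\bigg).\tag{18}$$
The right side is defined for all words and all labels satisfying (16).

By (16), the longest common suffix of $b$ and $a^0\cdots a^{s-1}$ has length less than $W$. Change variables by the map $\phi$ of this suffix, whose Jacobian is at least $e^{-AW}$. Assumption 6 then gives
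$$\mathrm{Leb}\{v\in\Omega:|\Delta(v)|\le\epsilon\}\le Ce^{AW}\epsilon^d.$$
The sets $\phi_{a^I}([0,1)^m)\subset\Omega$ are disjoint. Each contains its point $v_I$, has volume $\asymp w(a^I)$, and has diameter at most $C\lambda^{-LW}$. Since $\Delta$ is $C$-Lipschitz,
$$\bar w\{a^I:|\Delta(v_I)|\le\epsilon\}\le Ce^{AW}(\epsilon+\lambda^{-LW})^d.$$
Integrating this distribution bound yields
$$\sum_{a^I}\bar w(a^I)G_I\le e^{-cL/2}+Ce^{AW}\big(\lambda^{-LW/2}+rL^{-1/2}\big)^d.$$

Now $e^{AW}r^d\le1$. Also $e^{AW}\lambda^{-dLW/2}\le\lambda^{-dL/4}$ when $L\ge4A/(d\log\lambda)$. For smaller $L$ we use $G_I\le1$. Thus
$$\sum_{a^I}\bar w(a^I)G_I\le CL^{-d/2},\tag{19}$$
uniformly in $W$ and in all earlier words and labels.

*Step 4: the fractional moment.* Let $\Sigma_{\theta',B}$ be the part of the sum (14) with given $\theta'$ and $B$. Put $\kappa_0=1$. The variables $\kappa_j$ are independent of each other and of $a$. A bad index $j\ge1$ has $m_j=1$. So (b), (c), (17) and (18) give
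$$E\big[\Sigma_{\theta',B}\mid a,(\kappa_j)_{j\in B}\big]\le C^{|B|+1}\sum_{\text{labels}}\ \prod_{j\in B}\kappa_j\Big(\frac{w(b^j)}{w(a^j)}\Big)^\alpha\prod_IG_I.\tag{20}$$
The last product is over the gaps that follow a bad index. We have enlarged the sum to all labels satisfying (16). This set of labels does not depend on the gap words.

By Jensen's inequality, $E\Sigma_{\theta',B}^\rho$ is at most the expected $\rho$-th power of the right side of (20). By (4), the law of $a$ is at most $C^{|B|+1}$ times the product of the laws $\bar w$ of the bad words and the gap words. Use Jensen's inequality again to move the average over gap words inside the $\rho$-th power. Then apply (19) to the gaps in turn, from the last to the first. This order is legitimate because $G_I$ does not depend on later words.

Since $1-\alpha\rho=\alpha$, each bad index $j\ge1$ contributes at most
$$C\,E\kappa_j^\rho\,\sum_{a^j}w(a^j)^\alpha\Big(\sum_{b^j}w(b^j)^\alpha\Big)^\rho\le Ce^{W(P(\alpha)/\alpha-\beta)}=:\epsilon_W.$$
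The index $0$ contributes at most $e^{\beta W}\epsilon_W$. Therefore
$$E\Sigma_{\theta',B}^\rho\le C'\epsilon_W^{|B|}\prod_I|I|^{-\rho d/2}.$$

Because $\rho d/2>1$, the number $C_1=1+\sum_{L\ge1}L^{-\rho d/2}$ is finite. Take $W$ so large that $C_1\epsilon_W\le1/2$. A set $B$ is determined by its initial gap and by the gap, possibly empty, after each bad index. Since $t\mapsto t^\rho$ is subadditive,
$$Ee^{\rho R(z,\hat z)}\le C'|\mathcal G_T|(n+1)\sum_{k\ge0}(C_1\epsilon_W)^k\le C'T^{1+d/2}.\tag{21}$$

*Step 5: the true initial state.* Now let $x_0\sim\mu$, and let $z$ be its shadow. The itinerary has law at most $C\bar w$ and is independent of the phase of $z$. Given the sensors and the erasures, the likelihood ratio of $x_0$ to $z$ has second moment at most
$$\exp\Big(\sigma^{-2}\sum_t|h_t(x_t)-h_t(z_t)|^2\Big)\le C',$$
by Lemma 10. The Cauchy–Schwarz inequality and (21) give
$$\mathrm{Prob}(R(z,\hat z)\ge u)\le C'\big(T^{1+d/2}e^{-\rho u}\big)^{1/2}.$$
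Lemma 10 and the Lipschitz property of $f$ give $\sum_t|x_t-\hat x_t|^2\le C'(1+R(z,\hat z))$. Taking $u$ to be a large multiple of $\log T$ proves (13). ∎

We apply Lemma 12 first to designed sensors and then to a given sensor.

**Theorem 13 (Sufficiency at every noise level).** Let Assumptions 5 and 6 hold with $d\ge3$, and let $M\ge1$ and $\sigma>0$. Suppose $d\log q_\sigma+2H^*<0$. Then there is a sequence of $C^\infty$ sensors $h_t:X\to[-1,1]^M$, with derivatives of each order bounded uniformly in $t$, for which $\mathcal E_T=O(\log T/T)$.

Together with Theorem 11, this shows that the critical arrival probability, over all sensor sequences satisfying Assumption 1, is
$$p^*(\sigma)=\frac{1-e^{-2H^*/d}}{1-\Psi_\sigma}.\tag{22}$$
If this number is at least one, no $p\in(0,1)$ suffices.

*Proof.* The hypothesis reads $P(\alpha_d)/\alpha_d<-\log q_\sigma$. Images of Lebesgue measure under smooth maps $\varphi:\mathbb T\to[-1,1]^M$ are weakly dense among probabilities on the cube. By continuity, we can choose such an image $Q$, with $\varphi$ nonconstant, and $\rho\in(2/d,1)$ such that
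$$\beta:=-\log q(\alpha,Q)>P(\alpha)/\alpha,\qquad \alpha=1/(1+\rho).$$

Given $W$, put $r'=rL_f^{-W}$. Choose finitely many smooth bump functions $\chi:X\to[0,1]$, each supported in an open ball of radius $r'/2$, such that at every point one of them equals one. Add to this family the product of each bump with each centered orthonormal coordinate of its ball, divided by $r'$. Call the resulting functions $\chi_1,\chi_2,\dots$. They satisfy
$$\max_i|\chi_i(x)-\chi_i(x')|\ge(1+\sqrt N)^{-1}\min\{1,|x-x'|/r'\}.\tag{23}$$
Indeed, take a bump with $\chi(x)=1$. If $x'$ is outside its ball, (23) is clear. Otherwise, in the centered coordinates,
$$|x-x'|\le|\chi(x)x-\chi(x')x'|+r'|\chi(x)-\chi(x')|.$$

Let $\omega_0,\omega_1,\dots$ be independent and uniform on $[0,1]$. Put
$$\Theta(x)=\omega_0+\sum_{i\ge1}\omega_i\chi_i(x)\bmod1,\qquad h=\varphi\circ\Theta,$$
and let the $h_t$ be independent copies of $h$. Their derivatives have deterministic bounds, and $h(x)$ has law $Q$ for every $x$.

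If $|x-x'|\ge r'$, some bump equals one at $x$ and zero at $x'$, and another does the reverse. Then $(\Theta(x),\Theta(x'))$ is uniform on $\mathbb T^2$, so $h(x)$ and $h(x')$ are independent. Also, for $(j-1)W\le t<jW$,
$$|z_t-z'_t|/r'\ge|z_{jW}-z'_{jW}|/r.\tag{24}$$

Define
$$\kappa_j=\prod_{t=(j-1)W}^{jW-1}\frac{\int\pi_s(Y_t)^\alpha Q(ds)}{\pi_{h_t(z_t)}(Y_t)^\alpha}.$$
Its law does not depend on $z$. Since $1-\alpha\rho=\alpha$, we have $E\kappa_j^\rho=q(\alpha,Q)^W$, which is (a). If $m_j=1$, then by (24) the values $h_t(z'_t)$ in the block are independent with law $Q$, given the pairs $(h_t(z_t),Y_t)$. This gives (b).

For (c), choose $l\ne0$ with Fourier coefficient $\hat\varphi(l)\ne0$. Because of $\omega_0$, the value $\Theta(x)$ is uniform and independent of $\delta=\Theta(x')-\Theta(x)$. Parseval's identity gives
$$E|h(x)-h(x')|^2\ge2|\hat\varphi(l)|^2\big(1-|Ee^{2\pi\mathrm il\delta}|\big).$$
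The modulus on the right equals $\prod_i|\operatorname{sinc}(\pi l(\chi_i(x')-\chi_i(x)))|$, where $\operatorname{sinc}t=t^{-1}\sin t$. So (23) implies
$$E|h(x)-h(x')|^2\ge c_1\min\{1,|x-x'|^2/r'^2\}.$$
For $s,s'$ in the cube,
$$\int\pi_s^{1-\alpha}\pi_{s'}^\alpha=1-p+p\,e^{-\alpha(1-\alpha)|s-s'|^2/2\sigma^2}\le1-c_2|s-s'|^2.\tag{25}$$
The constants $c_1,c_2>0$ do not depend on $W$. With (24), these bounds give (c) for some $c$ independent of $W$.

Fix $W$ large enough for Lemma 12, and let $F_T$ be the event in (13). Then $\sum_TT\,\mathrm{Prob}(F_T)<\infty$. For almost every realization of the sensors, the conditional probability of $F_T$ is therefore $O(1/T)$. Since $X$ is bounded, each such realization has $\mathcal E_T=O(\log T/T)$. Solving $d\log q_\sigma+2H^*=0$ for $p$ gives (22). ∎

**Theorem 14 (A fixed sensor).** Let Assumptions 5 and 6 hold with $d\ge3$, and let the fixed sensor $h$ satisfy Assumption 7. The system is exactly observable for some $\sigma>0$ if and only if
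$$d\log(1-p)+2H^*<0.\tag{26}$$
In that case $\mathcal E_T=O(\log T/T)$ for all sufficiently small $\sigma$. Otherwise there is an error floor for every $\sigma>0$.

*Proof.* If (26) fails, Theorem 11 applies for every $\sigma$, because $q_\sigma>1-p$.

If (26) holds, choose $\rho\in(2/d,1)$ and $\beta$ with $P(\alpha)/\alpha<\beta<-\log(1-p)$, and take $c=1/8$. A block has fewer than $K$ arrivals with probability at most $W^K(1-p)^{W-K}$. Fix $W$ large enough for Lemma 12 and so large that this probability is at most $\frac12e^{-\beta W}$.

Put $b=\alpha(1-\alpha)c_Wr^2/2\sigma^2$. Given an erasure pattern with at least $K$ arrivals in the block, the Gaussian integral in (25) and Assumption 7 bound the mean of $\mathcal L_j$ by $e^{-bm_j}$. Let $\kappa_j=e^{-b}$ for such patterns, and $\kappa_j=1$ otherwise. Then (b) holds.

For small $\sigma$ we have $b\ge1$ and $e^{-\rho b}\le\frac12e^{-\beta W}$. The second inequality gives (a). The first gives
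$$E_z\mathcal L_j\le\tfrac12+\tfrac12e^{-m_j}\le e^{-m_j/4},$$
which is (c). The conclusion follows from (13). ∎

### D. Genericity of the assumptions

In this subsection, "almost every" refers to Lebesgue measure on the trigonometric polynomials of degree at most $k$, for any sufficiently large fixed $k$.

**Lemma 15.** Let $g$ be as in Assumption 5, with $m>2d$ and
$$\binom{m-2d+1}2>m+d-1+\frac{2\log D}{\log\lambda}.\tag{27}$$
Then for almost every $\tau$, Assumption 6 holds and $f$ has no periodic points.

*Proof.* Let $\Omega_1$ be a closed ball containing $\Omega$ in its interior. Consider parameters $\omega=(a,b,v,e)$, where $v\in\Omega_1$, $e$ is a unit vector in $\mathbb R^d$, and $a,b$ are words of equal length with different last letters. We allow words that are infinite to the left. With the topology of agreement on long suffixes, the parameter space is compact.

Let $\Phi_i$ and $\Phi'_i$ be the maps $\phi$ of the last $i$ letters of $a$ and of $b$. By the chain rule, their derivatives of each positive order are $O(\lambda^{-i})$. So
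$$\mathcal H_\omega(\tau)=\sum_{i\ge1}D^2\big(e\cdot\tau\circ\Phi'_i-e\cdot\tau\circ\Phi_i\big)(v)$$
converges geometrically and is continuous in $\omega$. For finite words the sum is finite, and it is the Hessian of $e\cdot(\tau_b-\tau_a)$.

*Step 1: $\mathcal H_\omega$ maps onto the symmetric matrices.* Put $u_i=\Phi_i(v)$ and $u'_i=\Phi'_i(v)$ in $\mathbb T^m$. The points $u_1\ne u'_1$ have the same image under $g$, so one of them, say $u'_1$, is not periodic. Then $u'_i\ne u'_1$ for $i\ge2$. Moreover $u_i=u'_1$ for at most one $i$, and that $i$ is at least two.

For a symmetric matrix $S$, take
$$\tau(u'_1+y)=\tfrac12\chi(y/\epsilon)(y^\top Sy)\,e,$$
where $\chi$ is a bump equal to one near zero. These functions are bounded in $C^2$. As $\epsilon\to0$, dominated convergence shows that $\mathcal H_\omega(\tau)$ tends to $S_1$ or to $S_1-G^\top S_1G$, where
$$S_1=D\Phi'_1(v)^\top S\,D\Phi'_1(v),\qquad G=D\Phi_{i-1}(v).$$
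Since $G$ is a strict contraction, either limit is a bijective linear function of $S$. Thus $\mathcal H_\omega$ is onto. By density and compactness, it is onto, uniformly in $\omega$, on the trigonometric polynomials of some fixed degree.

*Step 2: almost surely the rank exceeds $2d$ for every $\omega$.* Write $k_1$ and $k_2$ for the left and right sides of (27). The symmetric matrices of rank at most $2d$ form an algebraic set of codimension $k_1$. Restrict $\tau$ to a bounded set of polynomials. For fixed $\omega$, Step 1 shows that $\mathcal H_\omega(\tau)$ is within $C\epsilon$ of this algebraic set only for $\tau$ in a set of measure $O(\epsilon^{k_1})$.

Truncate the words to their last $i$ letters, where $\lambda^{-i}\asymp\epsilon$, and take $\epsilon$-nets in $v$ and $e$. This gives $O(\epsilon^{-k_2})$ parameters that approximate every $\mathcal H_\omega(\tau)$ to within $C\epsilon$. The set of $\tau$ for which some $\mathcal H_\omega(\tau)$ has rank at most $2d$ thus has measure $O(\epsilon^{k_1-k_2})$ for every $\epsilon$. It is a null set.

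*Step 3: bounded densities.* For the remaining $\tau$, compactness shows that every $\mathcal H_\omega(\tau)$ has $2d+1$ eigenvalues bounded away from zero, uniformly in $\omega$. Let $\chi\ge1_\Omega$ be smooth and supported inside $\Omega_1$. Use a partition of unity at a fixed small scale, and apply stationary phase in $2d+1$ nondegenerate directions [19, Ch. VIII]. This gives, uniformly in $a,b,e$,
$$\Big|\int\exp\big(\mathrm is\,e\cdot(\tau_b-\tau_a)(v)\big)\chi(v)\,dv\Big|\le C(1+|s|)^{-d-1/2}.$$
This decay is integrable on $\mathbb R^d$. So the image of $\chi\,dv$ under $\tau_b-\tau_a$ has a uniformly bounded density. Its support has uniformly bounded diameter, so its projection to $\mathbb T^d$ also has a uniformly bounded density. This is Assumption 6.

Finally, a periodic point of $f$ requires the sum of $\tau$ along a periodic orbit of $g$ to lie in $\mathbb Q^d$. There are countably many such orbits, and each condition defines a null set. ∎

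The next lemma adapts Takens' argument for noninvertible maps [16] to arbitrary sampling times. For diffeomorphisms, compare [9].

**Lemma 16.** Let Assumption 5 hold, and suppose $f$ has no periodic points. Then almost every scalar $h$ satisfies Assumption 7 with $K=4N$.

*Proof.* Take the degree large enough to prescribe values and gradients at any $4N+2$ distinct points. We claim that almost every $h$ has the following two properties.

(i) If $|S|=2N+1$ and $h(f^tx)=h(f^tx')$ for all $t\in S$, then $f^{\max S}x=f^{\max S}x'$.

(ii) If $|S|=2N$, then $x\mapsto(h(f^tx))_{t\in S}$ is an immersion.

For (i), suppose $f^{\max S}x\ne f^{\max S}x'$. The functionals $h\mapsto h(f^tx)-h(f^tx')$, $t\in S$, are linearly independent. Indeed, each orbit consists of distinct points, so a relation with support $S'$ forces
$$\{f^tx:t\in S'\}=\{f^tx':t\in S'\}.$$
Then $f^{\min S'}x$ and $f^{\min S'}x'$ are iterates of one another. Since there are no periodic points they coincide, a contradiction.

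The triples $(x,x',h)$ violating (i) therefore form a submanifold of codimension $2N+1$. As $(x,x')$ has dimension $2N$, its projection to the space of sensors is null.

For (ii), the functionals $h\mapsto Dh(f^tx)Df^t(x)v$ are independent for every unit tangent vector $(x,v)$. They impose $2N$ conditions on a manifold of dimension $2N-1$, so the same argument applies. There are countably many sets $S$, which proves the claim.

Now suppose Assumption 7 fails for some $W$ and some $S$ with $|S|=4N$. There are then pairs $(x_k,x'_k)\to(x,x')$ with $f^Wx_k\ne f^Wx'_k$ and
$$\sum_{t\in S}|h(f^tx_k)-h(f^tx'_k)|^2=o\big(|f^Wx_k-f^Wx'_k|^2\big).$$
Let $s$ be the $(2N+1)$-th element of $S$. By (i), $f^sx=f^sx'$. Apply (ii) to the $2N$ times $t-s$ with $t\in S$ and $t\ge s$. For large $k$, the sum is at least
$$c|f^sx_k-f^sx'_k|^2\ge cL_f^{-2W}|f^Wx_k-f^Wx'_k|^2$$
for some $c>0$. This is a contradiction. ∎

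**Corollary 17.** Let Assumption 5 hold with $d\ge3$, $m>2d$ and (27). For almost every $\tau$, the critical arrival probability over all sensor sequences satisfying Assumption 1 is (22), at every noise level. For each such $\tau$ and almost every fixed scalar sensor with $|h|\le1$, the system is exactly observable at some positive noise level if and only if $p>1-e^{-2H^*/d}$.

*Proof.* Combine Theorems 11, 13 and 14 with Lemmas 15 and 16. ∎

**Remark 18.** Taking $\nu=\mu_0$ in (2) shows that $H^*\ge H_\mu$. If $g$ has constant Jacobian, then $H^*=H_\mu$. In that case (26) is exactly (1) with $M$ replaced by $d$, so the constant in Theorem 9 cannot be improved for any $d\ge3$. If $\log|\det Dg|$ is not cohomologous to a constant, the pressure is strictly convex and $H^*>H_\mu$. The threshold is then set by an invariant measure other than $\mu_0$, that is, by atypical stretches of the trajectory.

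## IV. Example

Consider the delayed doubling map
$$g(u_1,\dots,u_m)=(u_2,\dots,u_m,2u_1)\bmod1.$$
In the flat metric $|v|^2=\sum_i4^{(m-i)/m}v_i^2$, it expands every vector by $\lambda=2^{1/m}$. Here $D=2$ and $H^*=H_\mu=\log2$. The right side of (27) equals $3m+d-1$, and the inequality holds whenever $d\ge3$ and $m>5d$. It continues to hold for smooth $C^1$-small perturbations of $g$.

Take $m=16$ and $d=3$, for which (27) reads $55>50$. For almost every coupling and almost every scalar sensor, exact observation at some positive noise level is possible precisely when
$$p>1-2^{-2/3}\approx0.370.$$
At a given noise level, the critical value for designed time-varying sensors is this number divided by $1-\Psi_\sigma$.

For comparison, the expression in (1) with $M=1$ gives $0.75$. The expression $1-\lambda^{-2}$ suggested by the linear theory gives about $0.083$. If $m$ increases, every Lyapunov exponent tends to zero while the threshold $0.370$ is unchanged. With four phases and $m\ge21$, it falls to $1-2^{-1/2}\approx0.293$.

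## V. Conclusions

With uniformly Lipschitz sensors, entropy limits every observer of a noisy, intermittently received output, and the limit depends on the number of neutral directions. For non-concentrated skew products with at least three phases, the threshold is the equality of Rényi entropy and Rényi capacity of order $d/(d+2)$. Time-varying smooth sensors reach it at every noise level, and a fixed observable sensor reaches it in the small-noise limit.

Some cases are not settled here. For $d=1,2$ we prove only the necessary conditions. We do not treat $p=p^*(\sigma)$ at a fixed noise level, and we do not know whether a fixed sensor can reach (22) at every noise level. Inequality (27) is only a sufficient condition for genericity. The observer (12) is an exhaustive search, and we make no claim about efficient implementation.
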